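\documentclass{article}
\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Q}{{\cal Q}}
\newcommand{\dparam}{{\boldsymbol \alpha}}
\newcommand{\G}{{\mathbf G}}
\newcommand{\D}{{\mathbf D}}
\newcommand{\M}{{\mathbf M}}
\newcommand{\I}{{\mathbf I}}
\newcommand{\X}{{\mathbf X}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\g}{{\mathbf g}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\R}{{\mathbb R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{lemma*}{Lemma}

\title{Transient Convergence of Dual Coordinate Descent \\ by Expanding One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random coordinate descent can reach a moderately accurate solution long before its asymptotic rate would predict. For dual ridge regression, the main theorem of Daneshmand, Hassani and Hofmann quantifies this by an alternative: either the gradient is small, or the suboptimality contracts quickly down to a floor set by the initial distance to the minimizer. We give a proof that expands one square and iterates the result. It shows that the second case always occurs, and with a lower floor. One constant has to be corrected. The printed statement has a factor $1/2$ in front of the contracting term, and a counterexample shows that it is false in early iterations. We prove the theorem with the optimal factor $1$ at all times, and exactly as printed once the number of steps reaches the time constant of the contraction.
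\end{abstract}

\section{Introduction}

A learning algorithm is usually stopped well before it has converged, so its first passes over the data matter more than its limiting rate. Dual coordinate methods \cite{shalev2013} are a case in point. Their linear rate degrades as the regularizer shrinks, yet a good starting point can make their early progress fast. Daneshmand, Hassani and Hofmann \cite{dhh2017} exploit this by starting from the solution of a more strongly regularized problem. Their main theorem \cite[Theorem 8]{dhh2017} converts a small initial distance into a fast transient rate for the random coordinate descent method (RCDM). Its proof splits the Hessian at a spectral threshold. One lemma makes the upper part contract while the gradient is large, and a second lemma controls the lower part by bounding how far the iterates can move from the minimizer. We are not aware of another proof of this theorem.

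The closest earlier technique comes from the sublinear theory of RCDM. Nesterov \cite[Theorem 5]{nesterov2012} and Lu and Xiao \cite[Theorem 1]{luxiao2015} add the suboptimality to a weighted squared distance, and obtain an $O(n/t)$ rate from telescoping and monotonicity of the objective. Taylor and Bach \cite[Theorem 16]{taylorbach2019} let the weight of the suboptimality grow with time, as is common in potential-function proofs \cite{bansalgupta2019}, and Fercoq \cite[Proposition 1]{fercoq2024} sharpens the one-step inequality. We take the potential and the moving weight from this line of work. Our observation is that a suitable schedule of weights produces the transient bound of \cite{dhh2017} directly. The proof needs no spectral decomposition, no condition on the gradient, no bound on the distance of the iterates and no separate descent lemma, and it invokes none of the results just cited. We also show that the leading constant printed in \cite{dhh2017} is too small by a factor of two, and we prove the theorem with the best constant possible.

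\section{Dual Ridge Regression}

\subsection{Dual Objective}

For a data matrix $\X\in\R^{n\times d}$, responses $\y\in\R^n$ and a regularizer $\mu>0$, the dual objective is
\begin{align}
\Q(\dparam)=\frac12\dparam^\top\G\dparam-\frac1n\y^\top\dparam,
\qquad \G:=\frac{1}{\mu n^2}\X\X^\top+\frac1n\I .
\end{align}
Let $\dparam^*$ be its minimizer and $\Q^*$ its minimum. We write $\|\vv\|_\M^2:=\vv^\top\M\vv$ for symmetric $\M$, and $x_+:=\max(x,0)$. In terms of the error $\Delta:=\dparam-\dparam^*$, the gradient and the suboptimality are
\begin{align}\label{eq:basic}
\g:=\Q'(\dparam)=\G\Delta,\qquad \Q(\dparam)-\Q^*=\frac12\|\Delta\|_\G^2 .
\end{align}

\subsection{Random Coordinate Descent}

Each step of RCDM draws $r\in\{1,\dots,n\}$ uniformly, independently of the past, and subtracts $\gamma_r g_r$ from the $r$-th coordinate. We denote by $\dparam^{(t)}$ the iterate after $t$ steps from $\dparam_0$, and by $\Delta^{(t)}$ its error. The step sizes of \cite{dhh2017} are
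\begin{align}\label{eq:steps}
\gamma_r^{-1}=\G_{r,r}+\sum_j|\G_{r,j}|,\qquad
\gamma_{\min}:=\min_r\gamma_r,\quad \gamma_{\max}:=\max_r\gamma_r .
\end{align}
Theorem 8 of \cite{dhh2017} asserts that for every $t$ and every $1/n\le\rho\le\|\G\|$, at least one of the following inequalities holds, with $C=1/2$:
\begin{align}
\E\|\Q'(\dparam^{(t)})\|^2&\le 2\rho^2\,\frac{\gamma_{\max}}{\gamma_{\min}}\,\|\dparam_0-\dparam^*\|^2,\label{eq:grad}\\
\E\big[\Q(\dparam^{(t)})-\Q^*\big]&\le C\Big(1-\frac{\rho\gamma_{\min}}{n}\Big)^t\big(\Q(\dparam_0)-\Q^*\big)+\frac\rho2\,\frac{\gamma_{\max}}{\gamma_{\min}}\,\|\dparam_0-\dparam^*\|^2 .\label{eq:sub}
\end{align}

The value $C=1/2$ is a slip. Take $n=2$, $\X=\y=(1,-1)^\top$, $\mu=1/7$, $\rho=1/2$ and $\dparam_0=0$. The two step sizes are equal and $\G\Delta^{(0)}=4\Delta^{(0)}$. At $t=0$, after division by $\|\Delta^{(0)}\|^2$, the two inequalities read $16\le1/2$ and $2\le5/4$. The factor is lost in the last display of the proof in \cite{dhh2017}, which bounds a spectral part of $\|\Delta^{(0)}\|_\G^2$ by $\Q(\dparam_0)-\Q^*$, whereas Eq.~\eqref{eq:basic} only gives twice that amount. The statement to be proved is therefore the one with $C=1$.

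\section{Coordinate Descent Analysis}

\subsection{Convergence up to a Floor}

We prove a stronger bound, which has no gradient alternative, no ratio of step sizes and no restriction on the size of $\rho$.

\begin{theorem}\label{thm:main}
Run RCDM with the step sizes of Eq.~\eqref{eq:steps}. Let $\rho>0$ and $T:=n/(\rho\gamma_{\min})$. Then for every $t\ge0$,
\begin{align}\label{eq:main}
\E\big[\Q(\dparam^{(t)})-\Q^*\big]\le\Big(1-\frac tT\Big)_+\big(\Q(\dparam_0)-\Q^*\big)+\frac\rho2\|\dparam_0-\dparam^*\|^2 .
\end{align}
In particular, if $\rho\le\|\G\|$, then Eq.~\eqref{eq:sub} holds with $C=1$ for all $t$, and with $C=1/2$ for all $t\ge T$.
\end{theorem}

\begin{proof}
Let $\D:=\mathrm{diag}(\gamma_1^{-1},\dots,\gamma_n^{-1})$ and $c\ge1$. A step in coordinate $r$ subtracts $\gamma_rg_r$ from $\Delta_r$, so the new error $\Delta^+$ satisfies
\begin{align}\label{eq:square}
\|\Delta^+\|^2_{\D+c\G}=\|\Delta\|^2_{\D+c\G}-2\Delta_rg_r+\gamma_rg_r^2\big(1-2c+c\gamma_r\G_{r,r}\big).
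\end{align}
The last bracket is at most $1-c\le0$, because $\gamma_r\G_{r,r}\le1$. Since $\sum_r\Delta_rg_r=\|\Delta\|_\G^2$, averaging over $r$ gives
\begin{align}\label{eq:step}
\E_r\|\Delta^+\|^2_{\D+c\G}\le\|\Delta\|^2_{\D+(c-2/n)\G}.
\end{align}
The weights $c_k:=1+\frac2n(T-k)_+$ satisfy $c_k\ge1$ and $c_k-\frac2n\le c_{k+1}$. Applying Eq.~\eqref{eq:step} from the last step back to the first, we get
\begin{align}\label{eq:chain}
\frac{2T}n\,\E\|\Delta^{(t)}\|^2_\G\le\E\|\Delta^{(t)}\|^2_{\D+c_0\G}\le\E\|\Delta^{(t-1)}\|^2_{\D+c_1\G}\le\dots\le\|\Delta^{(0)}\|^2_{\D+c_t\G}.
\end{align}
The norm of a symmetric matrix is at most its largest absolute row sum, so $\|\G\|\le1/\gamma_{\min}=\|\D\|$. Hence the right end of Eq.~\eqref{eq:chain} is at most $\frac2n(T-t)_+\|\Delta^{(0)}\|_\G^2+\frac{2}{\gamma_{\min}}\|\Delta^{(0)}\|^2$. Multiplying by $n/(4T)=\rho\gamma_{\min}/4$ gives Eq.~\eqref{eq:main}.

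If $\rho\le\|\G\|$, then $T\ge n\ge1$, and Bernoulli's inequality gives $(1-t/T)_+\le(1-1/T)^t$. For $t\ge T$ the left side is zero. As $\gamma_{\max}\ge\gamma_{\min}$, both claims about Eq.~\eqref{eq:sub} follow.
\end{proof}

Eq.~\eqref{eq:step} says that going back one step lowers the weight on the suboptimality by $2/n$. The corresponding amount for general convex functions is $1/n$ \cite{luxiao2015,taylorbach2019}; on a quadratic it doubles because $\Delta^\top\g$ is exactly twice the suboptimality. The parameter $\rho$ only fixes the weight from which we start, and need not be related to the spectrum of $\G$. Choosing it so that $T=t\ge1$ gives the sublinear bound $n\|\dparam_0-\dparam^*\|^2/(2\gamma_{\min}t)$. The fast transient rate is thus another way to express an $O(n/t)$ rate of the classical kind. Any estimate of the initial distance, such as one for the homotopic initialization of \cite{dhh2017}, can be inserted in Eq.~\eqref{eq:main} as it was in Eq.~\eqref{eq:sub}.

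\subsection{Analysis of the Leading Constant}

The failure of $C=1/2$ is not confined to $t=0$. The next lemma, proved in the appendix, shows that $C=1$ is optimal at every fixed $t$, even when the gradient alternative is allowed. It also shows that the range $t\ge T$ for the printed constant is optimal up to a numerical factor. The examples meet the normalization of \cite{dhh2017}: the data are centered, and the responses have mean zero and unit variance.

\begin{lemma}\label{lem:lower}
Let $n$ be even, $d=1$, and $\X=\y\in\{\pm1\}^n$ with $\sum_iy_i=0$. Let $\rho=1/n$, and let $\dparam_0\ne\dparam^*$ be a multiple of $\y$.
(i) For $\mu=1/7$ and $C=1/2$, Eqs.~\eqref{eq:grad} and \eqref{eq:sub} both fail at every $t\le T/100$.
(ii) For any fixed $t$ and $0\le C<1$, they both fail if $n$ is large enough and $\mu$ is small enough.
\end{lemma}

\section{Larger Step Sizes}

The experiments of \cite{dhh2017} use the step sizes $1/\G_{r,r}$, which their theorem does not cover. Under independent uniform sampling, the proof above applies to them and halves the time constant.

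\begin{corollary}
Let $\rho>0$, and keep the values of $\gamma_{\min}$ and $T$ from Theorem~\ref{thm:main}. Then RCDM with step sizes $1/\G_{r,r}$ satisfies Eq.~\eqref{eq:main} with $T/2$ in place of $T$.
\end{corollary}

\begin{proof}
Eqs.~\eqref{eq:square}--\eqref{eq:chain} hold for any $T>0$ and any positive step sizes not exceeding $1/\G_{r,r}$. Use them with $T/2$ and $\D=\mathrm{diag}(\G_{1,1},\dots,\G_{n,n})$. The absolute row sums of $\D+\G$ are now at most $1/\gamma_{\min}$, so multiplying Eq.~\eqref{eq:chain} by $n/(2T)=\rho\gamma_{\min}/2$ gives the claim.
\end{proof}

\section{Appendix}

\subsection{Analysis of the Counterexample}

This computation concerns only the optimality of the constant, and Theorem~\ref{thm:main} does not depend on it. We follow the mean error, which stays on an eigenvector of $\G$.

\begin{lemma*}[\ref{lem:lower}]
Let $n$ be even, $d=1$, and $\X=\y\in\{\pm1\}^n$ with $\sum_iy_i=0$. Let $\rho=1/n$, and let $\dparam_0\ne\dparam^*$ be a multiple of $\y$.
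(i) For $\mu=1/7$ and $C=1/2$, Eqs.~\eqref{eq:grad} and \eqref{eq:sub} both fail at every $t\le T/100$.
(ii) For any fixed $t$ and $0\le C<1$, they both fail if $n$ is large enough and $\mu$ is small enough.
\end{lemma*}

\begin{proof}
Put $\kappa:=1+1/\mu$. Then $\G\y=\kappa\rho\,\y$, so $\rho\le\|\G\|$ is admissible and $\dparam^*=\y/\kappa$. Hence $\Delta^{(0)}$ is a nonzero multiple of $\y$, and
\begin{align}
F:=\Q(\dparam_0)-\Q^*=\frac{\kappa\rho}{2}\|\Delta^{(0)}\|^2>0 .
\end{align}
All step sizes equal the same number $\gamma$, with
\begin{align}
\gamma^{-1}=\frac{n+1}{\mu n^2}+\frac2n\ge\kappa\rho .
\end{align}
The mean error is $\E\Delta^{(t)}=(\I-\gamma\G/n)^t\Delta^{(0)}=(1-\gamma\kappa\rho/n)^t\Delta^{(0)}$. The square of this scalar factor is at least $(1-1/n)^{2t}\ge1-2t/n$. By Jensen's inequality,
\begin{align}
\E\|\Q'(\dparam^{(t)})\|^2\ge\Big(1-\frac{2t}n\Big)\kappa^2\rho^2\|\Delta^{(0)}\|^2,
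\qquad
\E\big[\Q(\dparam^{(t)})-\Q^*\big]\ge\Big(1-\frac{2t}n\Big)F .
\end{align}
The right side of Eq.~\eqref{eq:grad} is $2\rho^2\|\Delta^{(0)}\|^2$, and that of Eq.~\eqref{eq:sub} is at most $(C+1/\kappa)F$. Both inequalities therefore fail whenever
\begin{align}\label{eq:fail}
1-\frac{2t}n>\max\Big\{\frac2{\kappa^2},\;C+\frac1\kappa\Big\}.
\end{align}
For (i), we have $\kappa=8$ and $T=n^2/\gamma=9n+7\le100n/8$, as $n\ge2$. So $t\le T/100$ makes the left side of Eq.~\eqref{eq:fail} at least $3/4$, while the right side is $5/8$. For (ii), the two sides tend to $1$ and $C$ as $n\to\infty$ and $\mu\to0$.
\end{proof}

The lemma covers both initializations compared in \cite{dhh2017}. The zero vector is a multiple of $\y$, and so is the homotopic starting point $\y/(1+1/\nu)$, which minimizes the dual objective with regularizer $\nu\ne\mu$.

\end{document}
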